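# Nonstochastic Markov Decision Processes with Unrestricted Delays: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of episodic Markov decision processes with unknown transitions, adversarial losses, and bandit feedback that arrives after arbitrary delays. Up to logarithmic factors and an additive term independent of the delays, it is
$$\min\big\{HK,\ H\sqrt{SAK}+H\sqrt{D}+H^{3/2}\sqrt{D^\circ}\big\}.$$
Here $K$ is the number of episodes, $H$ is their length, $S$ and $A$ count the states and actions, $D$ is the total delay of the losses, and $D^\circ$ is the total delay of the trajectories. For $D^\circ=0$ this matches the lower bound of Lancewicki et al. (2022), which earlier upper bounds miss by polynomial factors. For delayed trajectories we prove a new lower bound, showing that the extra factor $\sqrt H$ cannot be avoided. The learner needs no information about the delays and satisfies an oracle bound that discounts the most delayed episodes. When only losses are delayed, it is near-optimal on every delay sequence. The proof carries the stability-span and skipping arguments of Thune et al. (2019) over to posterior distributions. It uses minimax duality and does not give an efficient algorithm.

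## 1 Introduction

A reinforcement learning system often starts new episodes long before it hears how the earlier ones went. A treatment plan may be evaluated months after it ends, and a recommendation session may lead to a purchase days later. Even the record of the states visited can be late, for instance when policies run on remote devices that upload their logs irregularly. Such delays vary widely, and some feedback never arrives.

We consider episodic Markov decision processes (MDPs) with a fixed, unknown transition kernel. An oblivious adversary chooses the losses and the delays, and the learner sees only the losses along its own trajectories. There are $K$ episodes of length $H$, with $S$ states in total over all layers and $A$ actions. Performance is measured by the regret against the best fixed policy. Without delays, the optimal rate was recently shown to be $\widetilde\Theta(H\sqrt{SAK})$ (Li and Tsuchiya, 2026; Zhang, 2026).

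The delayed problem was introduced by Lancewicki et al. (2022), who gave the lower bound $\Omega(H\sqrt{SAK}+H\sqrt D)$ for total delay $D$. Whether it can be attained has remained open. Zierahn et al. (2025) match the second term, but lose a factor $\sqrt S$ in the first and pay an additional term linear in the largest delay. Kulkarni et al. (2026) obtain the right dependence on $S$, $A$, $K$ and $D$, but lose factors $H^{3/2}$ and $H^2$ in the two terms. Less is known when trajectories are delayed too. This variant also goes back to Lancewicki et al. (2022), and Kulkarni et al. (2026) leave it for future work.

We settle both cases, starting from the analysis of delayed bandits by Thune et al. (2019). They process feedback in order of arrival and charge each round for the movement of the algorithm during its *stability span*, the updates made while its feedback is pending. The spans add up to at most $D$, and rounds with very long delays are *skipped* at a fixed price each. In their work the movement is bounded through the exponential weights update. We apply the same accounting to a posterior distribution, whose movement is bounded because it is a martingale.

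We first construct a learner for a known prior over environments. Each episode is analysed at the moment its feedback is used, so the delay never multiplies the cost of learning the transitions. Measuring movement in terms of policies costs $H^{3/2}$ times the square root of the total delay. For the loss delays we measure it in terms of occupancy measures instead, which saves a factor $\sqrt H$. We then remove the prior by minimax duality and prove matching lower bounds. Table 1 compares the results with earlier ones.

**Table 1.** Regret with unknown transitions and bandit feedback. Logarithms and additive terms polynomial in $H,S,A$ are omitted. Earlier delayed bounds are as tabulated by Kulkarni et al. (2026). Rows marked (\*) have matching lower bounds.

| What is delayed | Regret bound | Reference |
|---|---|---|
| Nothing | $H\sqrt{SAK}$ (\*) | Li and Tsuchiya (2026); Zhang (2026) |
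| Losses | $HS\sqrt{AK}+H(SA)^{1/4}\sqrt D$ | Jin et al. (2022) |
| Losses | $HS\sqrt{AK}+H\sqrt D$, plus a term linear in $\max_k d_k$ | Zierahn et al. (2025) |
| Losses | $H^{5/2}\sqrt{SAK}+H^3\sqrt D$ | Kulkarni et al. (2026) |
| Losses | $H\sqrt{SAK}+H\sqrt D$ (\*) | This paper |
| Losses and trajectories | $H\sqrt{SAK}+H\sqrt D+H^{3/2}\sqrt{D^\circ}$ (\*) | This paper |

Our results concern the statistical rate of the expected regret. The algorithm of Kulkarni et al. (2026) is efficient and has a high-probability guarantee, and we claim neither property.

### 1.1 Additional related work

Cesa-Bianchi et al. (2016) showed that a fixed delay has an additive cost in nonstochastic bandits. Joulani et al. (2016) analysed full-information learning in order of arrival, and Zimmert and Seldin (2020) showed how to skip without advance knowledge of the delays. Gatmiry and Schneider (2024) characterized the regret with two experts for every known transitive feedback pattern. Our quantity $U_1$ is a form of their convex program, and Theorem 5 uses their Gaussian construction. Delayed adversarial MDPs were also studied by Dai et al. (2022) and Lancewicki et al. (2023). Van der Hoeven et al. (2023) found the optimal leading terms for known transitions.

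The Bayesian route to adversarial bounds follows Russo and Van Roy (2016), Bubeck et al. (2015), and Lattimore and Szepesvári (2019). Coordinatewise entropy and logarithmic potentials appear in Bubeck and Sellke (2020). Tarbouriech et al. (2023) study the policy induced by the posterior mean of the optimal occupancy measure. We use the law of total variance as in Azar et al. (2017). The instance in Theorem 6 is a combination lock, as used for batched reinforcement learning by Zhang et al. (2022).

## 2 Setting and notation

The $S$ states are partitioned into nonempty layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, so $S\ge H$. There are $A\ge2$ actions, and $x=(s,a)$ denotes a state-action pair. The kernel $P$ leads from each layer to the next, and from layer $H$ to a terminal state. For a randomized Markov policy $\pi$, the occupancy measure $q^{P,\pi}(x)$ is the probability that an episode visits $x$.

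Before the game, the adversary fixes an *environment* $\theta$. It consists of $P$, loss vectors $\ell_1,\dots,\ell_K$ with entries $\ell_k(x)\in[0,1]$, and integer delays $0\le d_k^\circ\le d_k$. Feedback received after the last episode is useless, so we assume $k+d_k\le K$. The learner knows only $K$, the layers and the actions.

> **Protocol for MDPs with delayed feedback**
>
> For $t=1,\dots,K$:
> 1. The learner chooses a policy $\pi_t$, which is run for one episode from $s_1$.
> 2. For each $k$ with $k+d_k^\circ=t$, the learner receives $k$ and the trajectory of episode $k$.
> 3. For each $k$ with $k+d_k=t$, the learner receives $k$ and the values of $\ell_k$ along that trajectory.

The usual model of delayed losses is the case $d^\circ\equiv0$. Let $D=\sum_kd_k$ and $D^\circ=\sum_kd_k^\circ$. Let $\pi^\star$ minimize $\sum_k\langle q^{P,\pi},\ell_k\rangle$ and put $q^\star=q^{P,\pi^\star}$. The expected regret is
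$$\bar{\mathcal R}_K=\mathbb E\sum_{k=1}^K\langle q^{P,\pi_k}-q^\star,\ell_k\rangle .$$

We write $\lambda=\ln(2SAK)>1$. The *window* of episode $k$ is $W_k=\{k,\dots,k+d_k\}$. For $r\ge1$ define
$$U_r(d)=\max\Big\{\sum_{k=1}^K\min\big\{1,\sqrt{m(W_k)}\big\}\ :\ m\in\mathbb R_{\ge0}^K,\ \sum_tm_t\le r\Big\},$$
where $m(W)=\sum_{t\in W}m_t$. Define $U_r(d^\circ)$ in the same way from the trajectory delays. One may think of $m$ as $r$ units of information released over time. Each episode pays the square root of the amount released while it waits. The function $U_r$ is nondecreasing in $r$, and
$$U_r\ge1,\qquad U_{cr}\le\sqrt c\;U_r\quad\text{for }c\ge1. \tag{1}$$

## 3 Known prior: Algorithm and results

In this section $\theta$ is drawn from a known, finitely supported prior. The prior may correlate the kernel, the losses and the delays in any way. We assume that $P$ lies in the set $\mathcal P$ of kernels whose entries are multiples of $1/(SH^2K^2)$. Section 4 removes both the prior and this restriction.

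### 3.1 Delayed Mean Occupancy (DMO)

The learner tracks a slightly inflated version of $q^\star$. Let $\varepsilon=1/(SAK)$ and define, layer by layer,
$$f_\theta(s,a)=\varepsilon+\pi^\star(a|s)\Big(\mathbb 1\{s=s_1\}+\sum_xf_\theta(x)P(s|x)\Big). \tag{2}$$
Thus a mass $\varepsilon$ enters at every pair and then follows $\pi^\star$. Each layer has total mass in $[1,1+1/K]$, and
$$\varepsilon\le f_\theta\le2,\qquad f_\theta\ge q^\star,\qquad\|f_\theta-q^\star\|_1\le H/K. \tag{3}$$
For a distribution $\nu$ over environments, let
$$z(x)=\mathbb E_\nu f_\theta(x),\qquad z(s)=\sum_az(s,a),\qquad\pi_\nu(a|s)=z(s,a)/z(s).$$

Algorithm 1 keeps a transcript and bases its policies on the transcript alone. Each trajectory enters the transcript exactly once. A fair coin decides whether it enters on arrival, or is held back and enters together with its losses. To *round* a loss is to replace it by an independent Bernoulli variable with that mean.

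> **Algorithm 1: Delayed Mean Occupancy (DMO)**
>
> **Input:** a prior over environments. Start with an empty transcript.
>
> For $t=1,\dots,K$:
> 1. Play $\pi_t=\pi_\nu$, where $\nu$ is the posterior given the transcript.
> 2. Write down the sets $\{k:k+d_k^\circ=t\}$ and $\{k:k+d_k=t\}$.
> 3. For $k=1,\dots,t$: if $k+d_k^\circ=t$, toss a fair coin $c_k\in\{0,1\}$ and write it down. If it shows $1$, then write down trajectory $k$.
> 4. For $k=1,\dots,t$: if $k+d_k=t$ and $c_k=0$, write down trajectory $k$ together with its rounded losses.

**Theorem 1.** *There is a universal constant $C$ such that, for every prior as above, Algorithm 1 satisfies $\mathbb E_\theta\bar{\mathcal R}_K\le\mathbb E_\theta\operatorname{Bound}(d,d^\circ)$, where*
$$\operatorname{Bound}(d,d^\circ)=20H\sqrt{\lambda SAK}+96\lambda H\,U_1(d)+26\lambda H\,U_H(d^\circ)+C\lambda^2HS^3A^2 .$$

The analysis is outlined in Section 5 and completed in Appendix A. The expectation over the delays stands outside the bound, which is what later allows one learner to adapt to all delay sequences.

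### 3.2 Skipping

We now express $U_r$ through the total delay. For a threshold $\beta$, let $\mathcal K_\beta=\{k:d_k\ge\beta\}$ and $D_\beta=\sum_{k\notin\mathcal K_\beta}d_k$. Define $\mathcal K^\circ_\beta$ and $D^\circ_\beta$ likewise from $d^\circ$. We skip the episodes of $\mathcal K_\beta$ in the analysis only, so the threshold needs no tuning.

**Lemma 2.** *For every delay sequence, every $r\ge1$ and every $\beta$,*
$$U_r(d)\le|\mathcal K_\beta|+\sqrt{r\,(K+D_\beta)(1+\ln K)}.$$

*Proof.* Each episode of $\mathcal K_\beta$ contributes at most $1$. Call the others *kept*, and order them by $k+d_k$, breaking ties by index. Denote this order by $\preceq$. For a kept episode $k$, let $N_k\ge1$ be the number of kept $j\preceq k$ with $j+d_j\ge k$. This is the stability span of Thune et al. (2019), adjusted for ties and counting $k$ itself.

If $j\ne k$ is counted in $N_k$, then $W_j$ and $W_k$ intersect. Each unordered pair is counted at most once. A window $W_j$ meets at most $d_j$ windows that start later. Hence $\sum_kN_k\le K+D_\beta$.

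Fix $t$ and list, in the order $\preceq$, the kept episodes whose windows contain $t$. If $k$ is the $n$-th of them, then $N_k\ge n$, because every earlier $j$ in the list has $j+d_j\ge t\ge k$. So the sum of $1/N_k$ over the list is at most $1+\ln K$. By Cauchy–Schwarz, with all sums over kept episodes,
$$\Big(\sum_k\sqrt{m(W_k)}\Big)^2\le\sum_kN_k\cdot\sum_k\frac{m(W_k)}{N_k}\le(K+D_\beta)\,r\,(1+\ln K).\qquad\square$$

## 4 Oblivious adversary: Minimax rates

### 4.1 Upper bounds

Theorem 1 holds for every prior, so duality turns it into a guarantee for every environment. The theorems of this section are proved in Appendix B.

**Theorem 3.** *There is a randomized learner, depending only on $K$, the layers and the actions, such that for every kernel, every loss sequence and all delays,*
$$\bar{\mathcal R}_K\le\operatorname{Bound}(d,d^\circ)+2 .$$

**Corollary 4.** *The same learner satisfies*
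$$\bar{\mathcal R}_K=\widetilde O\Big(H\sqrt{SAK}+H\min_\beta\Big\{|\mathcal K_\beta|+\sqrt{D_\beta}\Big\}+H\min_\beta\Big\{|\mathcal K^\circ_\beta|+\sqrt{HD^\circ_\beta}\Big\}+HS^3A^2\Big).$$
*In particular, $\bar{\mathcal R}_K=\widetilde O\big(H\sqrt{SAK}+H\sqrt D+H^{3/2}\sqrt{D^\circ}+HS^3A^2\big)$.*

*Proof.* Apply Lemma 2 to both delay sequences and use $H\le S$. For the second claim take $\beta=K$. $\square$

### 4.2 Lower bounds

The loss-delay term is necessary on every sequence.

**Theorem 5.** *For all delays $(d,d^\circ)$ and every learner, even one that knows the delays and the kernel, some environment with these delays has $\bar{\mathcal R}_K\ge H\,U_1(d)/4$.*

For example, let the losses of the first $n=\min\{K,\lfloor\sqrt D\rfloor\}$ episodes arrive after episode $n$, with no other delays. The total delay is at most $D$, and the choice $m_n=1$ gives
$$U_1(d)\ge\min\{K,\lfloor\sqrt D\rfloor\}. \tag{4}$$

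Delayed trajectories cost more.

**Theorem 6.** *Suppose that every layer after the first has at least two states, and that $K,D^\circ\ge H$. For every learner there is an environment with $d=d^\circ$ and total delay at most $D^\circ$ such that*
$$\bar{\mathcal R}_K\ge\frac H{16}\min\Bigg\{K,\ \sqrt{\frac{HD^\circ}{\lceil\log_2(2K)\rceil}}\Bigg\}.$$

For the first term we quote Domingues et al. (2021). Suppose that each layer after the first has $n=3+(A^j-1)/(A-1)\ge6$ states for an integer $j$, that $H\ge3j$, and that $K\ge nHA$. Then, without delays, every learner has regret $\Omega(\sqrt{H^3nAK})=\Omega(H\sqrt{SAK})$ on some MDP. This bound also holds under any fixed delays, since an undelayed learner can simulate them.

**Corollary 7.** *Under the conditions just stated, the following hold up to logarithmic factors and an additive $\widetilde O(HS^3A^2)$.*

1. *Over environments with total delays at most $D$ and $D^\circ\le D$, the minimax regret is $\min\{HK,\ H\sqrt{SAK}+H\sqrt D+H^{3/2}\sqrt{D^\circ}\}$.*
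2. *If $d^\circ\equiv0$, the minimax regret on each fixed sequence $d$ is $H\sqrt{SAK}+H\,U_1(d)$.*

*The learner of Theorem 3 attains all these rates at once.*

*Proof.* The upper bounds follow from Corollary 4, Theorem 3, $\bar{\mathcal R}_K\le HK$ and $U_H(0)\le\sqrt{HK}$. For the lower bounds take the largest of the quoted bound, Theorem 5 with (4), and Theorem 6. If $D^\circ<H$, the term $H^{3/2}\sqrt{D^\circ}$ is already dominated by $H\sqrt{SAK}$. $\square$

### 4.3 Comparison of the two kinds of delay

The difference between the two delay terms is visible after accounting for the logarithms and the additive term.

**Example 8.** Let $A=2$, $S=2H-1$, $K=H^5$ and $D=H^9$. Corollary 4 and Theorem 6 bound the minimax regret as follows:
$$\text{only losses delayed: }\ \widetilde O\big(H^{11/2}\big),\qquad\qquad\text{trajectories also delayed: }\ \Omega\big(H^6/\sqrt{\ln H}\big).$$
The second quantity is within a factor $O(\sqrt{\ln H})$ of the largest possible regret $HK$.

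## 5 Analysis of Algorithm 1

The analysis compares each episode with a proxy MDP built from the posterior. It then bounds the total information received and the movement of the posterior during the windows.

### 5.1 Additional notation

**Steps.** The transcript is written in steps, and the steps following episode $t$ form *block* $t$. A block has one step for line 2, two steps for each $k$ in line 3 (the coin, then the trajectory), and one step for each $k$ in line 4. A step whose condition fails writes nothing. Let $\mathcal G_i$ be generated by the first $i$ steps, let $\nu_i$ be the posterior, and let $z_i=\mathbb E[f_\theta\mid\mathcal G_i]$. For episode $k$ define:

- $\sigma_k$, the last step before the episode is played;
- $\tau_k^\circ$, the step just before $c_k$ is written;
- $\tau_k$, the step just before the slot of $k$ in line 4 of block $k+d_k$.

Arrivals are announced at the start of a block, so $\sigma_k<\tau^\circ_k<\tau_k$ are stopping times. We use two facts.

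**(F1)** The coin $c_k$ is independent of $(\theta,\mathcal G_{\tau_k^\circ})$. In particular, writing it does not change the posterior.

**(F2)** When trajectory $k$ is written, its law given $\theta$ and the earlier transcript is that of a fresh episode of $\pi_k$. The same holds jointly with its rounded losses, if they are written.

To see (F2), generate the actions, transitions and rounding of each episode from its own independent seed. Policies are functions of the transcript. By induction, until trajectory $k$ is written the transcript is a function of $\theta$, the coins and the seeds of the other episodes.

**Distances.** Let $\|v\|_+=\sum_x\max\{v(x),0\}$ and $\operatorname{Hel}^2(\mu,\mu')=\sum_y(\sqrt{\mu(y)}-\sqrt{\mu'(y)})^2$. For distributions, $\operatorname{TV}\le\operatorname{Hel}\le\sqrt{\operatorname{KL}}$. The function $\operatorname{Hel}^2$ is jointly convex and satisfies the data processing inequality.

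**The proxy MDP.** Given $\nu$, let $\nu_x(\theta)=\nu(\theta)f_\theta(x)/z(x)$. This distribution favours environments whose best policy visits $x$. For a loss vector $\ell$ determined by $\theta$, put
$$\bar P(\cdot|x)=\mathbb E_{\nu_x}P(\cdot|x),\qquad\bar\ell(x)=\mathbb E_{\nu_x}\ell(x).$$

**Information.** For an observation with law $L_\theta$ in environment $\theta$, put
$$L=\mathbb E_\nu L_\theta,\qquad L_x=\mathbb E_{\nu_x}L_\theta,\qquad L_{x,P}=\mathbb E_{\nu_x}[L_\theta\mid P],$$
$$I_x=\operatorname{Hel}^2(L,L_x),\qquad J_x=\mathbb E_{P\sim\nu_x}\operatorname{Hel}^2(L,L_{x,P}).$$
Convexity gives $I_x\le J_x$. Let $I=\sum_xI_x$ and $J=\sum_xJ_x$. We write $I^{(i)}$ and $J^{(i)}$ when $\nu=\nu_{i-1}$ and the observation is the content of step $i$. Finally, let $\Lambda=2S^2A\ln(SH^2K^2+1)$. Then $\Lambda\ge\max\{2,\ln|\mathcal P|\}$ and $\Lambda=O(S^2A\lambda)$.

### 5.2 Analysis of the delayed posterior

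The first lemma shows that, in the proxy MDP, the policy $\pi_\nu$ does essentially as well as the comparator.

**Lemma 9.** *For every $\nu$ we have $q^{\bar P,\pi_\nu}\le z$ coordinatewise, and $\langle z,\bar\ell\rangle\le\mathbb E_\nu\langle q^\star,\ell\rangle+H/K$.*

The proxy can be inaccurate only when an episode is informative. This holds for every policy, including one computed from an old posterior.

**Lemma 10.** *Fix $\nu$ and any policy $\pi$.*

*(a) If the observation is a trajectory of $\pi$, then $\big\|\mathbb E_\nu q^{P,\pi}-q^{\bar P,\pi}\big\|_+\le4H\sqrt I+14HJ$.*

*(b) If the observation is a trajectory of $\pi$ with the rounded values of $\ell$, then $\mathbb E_\nu\langle q^{P,\pi},\ell-\bar\ell\rangle\le2\sqrt{HI}+3J$.*

The total information is bounded regardless of the order of arrival.

**Lemma 11.** *We have $\mathbb E\sum_iI^{(i)}\le SA\lambda$ and $\mathbb E\sum_iJ^{(i)}\le\bar J:=eSA\Lambda(\lambda+1)$.*

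The last lemma is the only place where the lengths of the delays enter.

**Lemma 12.** *Let $(\Psi_i)$ be a submartingale with values in an interval of length $R\ge1$. Let $\rho(i,j)\in[0,1]$ be random variables such that $\mathbb E\rho(\sigma,\tau)^2\le\mathbb E[\Psi_\tau-\Psi_\sigma]$ for all stopping times $\sigma\le\tau$. Then*
$$\mathbb E\sum_k\rho(\sigma_k,\tau_k^\circ)\le9\sqrt\lambda\;\mathbb E\,U_R(d^\circ),\qquad\mathbb E\sum_k\rho(\tau_k^\circ,\tau_k)\le9\sqrt\lambda\;\mathbb E\,U_R(d).$$

### 5.3 Proof sketch of Theorem 1

Lemma 9 splits the regret of an episode into two proxy errors and three movement terms. Lemmas 10 and 11 bound the sum of the proxy errors by $O(H\sqrt{\lambda SAK}+H\bar J)$. Each movement term is handled by Lemma 12.

Until the trajectory arrives, we track the policy. Its conditional entropy has range $O(H\lambda)$, which gives $HU_H(d^\circ)$. From then until the losses arrive, we track $z$. Its entropy per layer has range $O(\lambda)$, which gives $HU_1(d)$. The predicted occupancy of the played policy also moves during this second period. That movement is a product of two small quantities, and it is absorbed by $HU_1(d)$ and the additive term.

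## 6 Discussion

We have found the minimax regret of tabular adversarial MDPs under unrestricted delays, up to logarithms and an additive term. An average loss delay of order $SA$ leaves the undelayed rate unchanged, and so does an average trajectory delay of order $SA/H$. By the oracle bound, about $\sqrt{SAK}$ episodes can also lose their feedback entirely without changing the rate.

Three questions remain. The first is whether these rates can be attained in polynomial time. The second is how far the additive term $HS^3A^2$ can be reduced. The third concerns trajectory delays. Our bound for them is tight given their total, but we do not claim that it is tight on each sequence. We expect a smaller cost for a constant trajectory delay over a very long horizon.

## References

- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
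- S. Bubeck, M. Sellke. First-order Bayesian regret analysis of Thompson sampling. *ALT*, 2020.
- N. Cesa-Bianchi, C. Gentile, Y. Mansour, A. Minora. Delay and cooperation in nonstochastic bandits. *COLT*, 2016.
- Y. Dai, H. Luo, L. Chen. Follow-the-perturbed-leader for adversarial Markov decision processes with bandit feedback. *NeurIPS*, 2022.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- K. Gatmiry, J. Schneider. Adversarial online learning with temporal feedback graphs. *COLT*, 2024.
- T. Jin, T. Lancewicki, H. Luo, Y. Mansour, A. Rosenberg. Near-optimal regret for adversarial MDP with delayed bandit feedback. *NeurIPS*, 2022.
- P. Joulani, A. György, Cs. Szepesvári. Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. *AAAI*, 2016.
- A. Kulkarni, K. Nguyen, W. Chang, Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
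- T. Lancewicki, A. Rosenberg, Y. Mansour. Learning adversarial Markov decision processes with delayed feedback. *AAAI*, 2022.
- T. Lancewicki, A. Rosenberg, D. Sotnikov. Delay-adapted policy optimization and improved regret for adversarial MDP with delayed bandit feedback. *ICML*, 2023.
- T. Lattimore, Cs. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
- E. Lenglart. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B*, 1977.
- M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- J. Tarbouriech, T. Lattimore, B. O'Donoghue. Probabilistic inference in reinforcement learning done right. *NeurIPS*, 2023.
- T. S. Thune, N. Cesa-Bianchi, Y. Seldin. Nonstochastic multiarmed bandits with unrestricted delays. *NeurIPS*, 2019.
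- D. van der Hoeven, L. Zierahn, T. Lancewicki, A. Rosenberg, N. Cesa-Bianchi. A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. *COLT*, 2023.
- M. Zhang. B$^2$OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
- Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.
- L. Zierahn, D. van der Hoeven, T. Lancewicki, A. Rosenberg, N. Cesa-Bianchi. Journal version of van der Hoeven et al. (2023). *JMLR*, 2025.
- J. Zimmert, Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

## A Full proof of Theorem 1

### A.1 Proof of Lemma 9

Sum (2) over $a$ and take the expectation under $\nu$. This gives
$$z(s)=A\varepsilon+\mathbb 1\{s=s_1\}+\sum_xz(x)\bar P(s|x),\qquad z(s,a)=z(s)\pi_\nu(a|s).$$
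The occupancy $q^{\bar P,\pi_\nu}$ satisfies the same recursion without the term $A\varepsilon$, so it is at most $z$ by induction over the layers. Also $\langle z,\bar\ell\rangle=\mathbb E_\nu\langle f_\theta,\ell\rangle$, and (3) gives the second claim. $\square$

### A.2 Proof of Lemma 10

**A single pair.** Fix $x$. Call the next state the *outcome* at $x$ in case (a), and call the rounded loss the outcome in case (b). In environment $\theta$, the probability of visiting $x$ with outcome $y$ is $q_P\,\mu_\theta(y)$. Here $q_P=q^{P,\pi}(x)$, and $\mu_\theta$ is $P(\cdot|x)$ or $\operatorname{Bernoulli}(\ell(x))$, respectively. We write $\mu(g)$ for the mean of $g$ under $\mu$.

Let $g$ be a function of the outcome with values in an interval of length $B$, such that $\mathbb E_{\nu_x}\mu_\theta(g)=0$. Then $|g|\le B$. Let $\phi_x$ be the function of the observation that equals $g(\text{outcome})$ if $x$ is visited and $0$ otherwise. We claim that
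$$|L(\phi_x)|\le2\sqrt{L(\phi_x^2)\,I_x}+3BJ_x. \tag{5}$$

Put $\Delta=\sqrt{L_x}-\sqrt L$, so that $L_x-L=2\sqrt L\,\Delta+\Delta^2$. By Cauchy–Schwarz,
$$|L(\phi_x)-L_x(\phi_x)|\le2\sqrt{L(\phi_x^2)I_x}+BI_x .$$
Since $I_x\le J_x$, it remains to show that $|L_x(\phi_x)|\le2BJ_x$.

Let $\mu_P=\mathbb E_{\nu_x}[\mu_\theta\mid P]$, and let $P,P'$ be independent kernels drawn from $\nu_x$. Because $\mu_P(g)$ has mean zero,
$$L_x(\phi_x)=\mathbb E[q_P\,\mu_P(g)]=\tfrac12\,\mathbb E\big[(q_P-q_{P'})(\mu_P(g)-\mu_{P'}(g))\big].$$
Put $u=|\sqrt{q_P}-\sqrt{q_{P'}}|$ and $v=(q_Pq_{P'})^{1/4}\operatorname{Hel}(\mu_P,\mu_{P'})$. We have
$$|q_P-q_{P'}|\le u^2+2u(q_Pq_{P'})^{1/4},\qquad|\mu_P(g)-\mu_{P'}(g)|\le B\min\{1,\operatorname{Hel}(\mu_P,\mu_{P'})\}.$$
The product of the left sides is therefore at most $B(u^2+2uv)\le2B(u^2+v^2)$. Expanding the square and using data processing,
$$u^2+v^2=\sum_y\Big(\sqrt{q_P\mu_P(y)}-\sqrt{q_{P'}\mu_{P'}(y)}\Big)^2\le\operatorname{Hel}^2(L_{x,P},L_{x,P'}).$$
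Independent, identically distributed vectors satisfy $\mathbb E\|X-X'\|_2^2\le2\,\mathbb E\|X-c\|_2^2$ for every fixed $c$. Taking $X=\sqrt{L_{x,P}}$ and $c=\sqrt L$ gives
$$|L_x(\phi_x)|\le B\,\mathbb E\operatorname{Hel}^2(L_{x,P},L_{x,P'})\le2BJ_x .$$
This proves (5).

**Part (b).** For each $x$ take $g(y)=y-\bar\ell(x)$ and $B=1$. Then $\sum_xL(\phi_x)=\mathbb E_\nu\langle q^{P,\pi},\ell-\bar\ell\rangle$ and $\sum_xL(\phi_x^2)\le H$. Sum (5) over $x$ and apply Cauchy–Schwarz.

**Part (a).** Let $\chi(x)=\mathbb 1\{\mathbb E_\nu q^{P,\pi}(x)>q^{\bar P,\pi}(x)\}$. Let $V$ and $Q$ be the value functions of $\pi$ for kernel $\bar P$ and loss $\chi$:
$$Q(x)=\chi(x)+\sum_{s'}\bar P(s'|x)V(s'),\qquad V(s)=\sum_a\pi(a|s)Q(s,a),$$
with $V=0$ at the terminal state. For each $x$ take $g(s')=\chi(x)+V(s')-Q(x)$ and $B=H$. The centring condition holds by the definition of $\bar P$. Let $\mathcal E=\sum_x|L(\phi_x)|$.

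Along a trajectory $x_h=(s_h,a_h)$, put $G_h=\chi(x_h)+V(s_{h+1})-Q(x_h)$. Under $L$, the action $a_h$ has law $\pi(\cdot|s_h)$ given $s_h$. Hence $L(Q(x_h))=L(V(s_h))$ and $L(Q(x_h)^2)\ge L(V(s_h)^2)$. Telescoping with the first relation,
$$\big\|\mathbb E_\nu q^{P,\pi}-q^{\bar P,\pi}\big\|_+=\sum_hL(\chi(x_h))-V(s_1)=\sum_hL(G_h)\le\mathcal E .$$
Since $0\le V(s_{h+1})\le H-h$,
$$\begin{aligned}G_h^2&=\big(\chi(x_h)+V(s_{h+1})\big)^2-Q(x_h)^2-2Q(x_h)G_h\\&\le V(s_{h+1})^2-Q(x_h)^2+2(H-h)+1-2Q(x_h)G_h .\end{aligned}$$
Telescoping with the second relation,
$$\sum_xL(\phi_x^2)=\sum_hL(G_h^2)\le H^2-2\sum_xQ(x)L(\phi_x)\le H^2+2H\mathcal E .$$
Summing (5) over $x$ now yields
$$\mathcal E\le2\sqrt{(H^2+2H\mathcal E)I}+3HJ\le2H\sqrt I+\tfrac12\mathcal E+4HI+3HJ .$$
Rearrange and use $I\le J$. $\square$

### A.3 Proof of Lemma 11

Fix $x$, and let $Y$ be the content of step $i$. By Bayes' rule, $z_i(x)=z_{i-1}(x)L_x(Y)/L(Y)$. Therefore
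$$\mathbb E[\ln z_{i-1}(x)-\ln z_i(x)\mid\mathcal G_{i-1}]=\operatorname{KL}(L\|L_x)\ge I_x^{(i)} .$$
As $z_i(x)\in[\varepsilon,2]$, the expected sum over $i$ is at most $\ln(2/\varepsilon)=\lambda$. Summing over $x$ proves the first claim.

For the second claim, let $\alpha=1/\Lambda\le1/2$. Let $z_i(x,P)$ be the part of $z_i(x)$ contributed by environments with kernel $P$. At step $i$ it is multiplied by $L_{x,P}(Y)/L(Y)$. Define
$$F_i=\sum_Pz_i(x,P)^{1-\alpha}.$$
Every probability vector $p$ on $\mathcal P$ satisfies $1\le\sum_Pp_P^{1-\alpha}\le|\mathcal P|^\alpha\le e$. Applying this to $p_P=z_i(x,P)/z_i(x)$ gives
$$\varepsilon\le F_i\le2e,\qquad\frac{z_i(x,P)^{1-\alpha}}{F_i}\ge\frac1e\cdot\frac{z_i(x,P)}{z_i(x)} .$$
The weighted AM–GM inequality gives $a^\alpha b^{1-\alpha}\le2\alpha\sqrt{ab}+(1-2\alpha)b$ for $a,b\ge0$. Consequently,
$$\sum_yL(y)^\alpha L_{x,P}(y)^{1-\alpha}\le1-\alpha\operatorname{Hel}^2(L,L_{x,P}).$$
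The last two displays imply $\mathbb E[F_i\mid\mathcal G_{i-1}]\le F_{i-1}\big(1-\alpha J_x^{(i)}/e\big)$. By Jensen's inequality,
$$\mathbb E[\ln F_{i-1}-\ln F_i\mid\mathcal G_{i-1}]\ge\alpha J_x^{(i)}/e .$$
The range of $\ln F_i$ has length at most $\lambda+1$. Sum over $i$ and $x$. $\square$

### A.4 Proof of Lemma 12

We prove the second inequality. The first is identical, with the windows of $d^\circ$. Let $\gamma_i=\mathbb E[\Psi_i-\Psi_{i-1}\mid\mathcal G_{i-1}]\in[0,R]$.

**One window.** We use the argument of Lenglart (1977). Write $\sigma=\tau_k^\circ$, $\tau=\tau_k$ and $\Gamma_k=\sum_{\sigma<i\le\tau}\gamma_i$. For $u\in(0,1]$, let $\tau'$ be the minimum of $\tau$ and the first $j\ge\sigma$ with $\sum_{\sigma<i\le j+1}\gamma_i>u^2$. It is a stopping time because $\gamma_{j+1}$ is $\mathcal G_j$-measurable. It equals $\tau$ when $\Gamma_k\le u^2$. By the hypothesis and optional stopping,
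$$\mathbb E\rho(\sigma,\tau')^2\le\mathbb E\sum_{\sigma<i\le\tau'}\gamma_i\le\mathbb E\min\{\Gamma_k,u^2\}.$$
Markov's inequality gives
$$\Pr(\rho(\sigma,\tau)>u)\le\Pr(\Gamma_k>u^2)+\mathbb E\min\{1,\Gamma_k/u^2\}.$$
Integrating over $u\in(0,1]$,
$$\mathbb E\rho(\tau_k^\circ,\tau_k)\le3\,\mathbb E\min\{1,\sqrt{\Gamma_k}\}. \tag{6}$$

**The total mass.** After any stopping time, the conditional expectation of the remaining sum of the $\gamma_i$ is at most $R$. When the partial sum first exceeds $3Rn$, it is at most $3Rn+R$. By Markov's inequality, it goes on to exceed $3R(n+1)$ with conditional probability at most $1/2$. Hence $\Pr(\sum_i\gamma_i>3Rn)\le2^{-n}$ for every integer $n\ge0$.

**All windows.** Let $b=\lceil\log_2(2K)\rceil\le\lambda/\ln2$, and let $m_t$ be the sum of the $\gamma_i$ in block $t$. The steps counted in $\Gamma_k$ lie in blocks indexed by $W_k$, so $\Gamma_k\le m(W_k)$. Thus $\sum_k\min\{1,\sqrt{\Gamma_k}\}\le U_{3Rb}(d)$ outside an event of probability at most $1/(2K)$. On that event the sum is at most $K$. By (6) and (1),
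$$\mathbb E\sum_k\rho(\tau_k^\circ,\tau_k)\le3\sqrt{3b}\;\mathbb E\,U_R(d)+\tfrac32\le9\sqrt\lambda\;\mathbb E\,U_R(d).\qquad\square$$

### A.5 Full proof of Theorem 1

All expectations here include the draw of $\theta$. Let $r_k=\langle q^{P,\pi_k}-q^\star,\ell_k\rangle$. By (F1), $\mathbb Er_k=2\,\mathbb E[\mathbb 1\{c_k=0\}\,r_k]$.

Fix $k$. Let $\nu,z,\bar\ell$ be the objects at step $\tau_k$, with $\ell=\ell_k$. Let $\nu^\circ,z^\circ,\bar P^\circ$ and $\pi^\circ=\pi_{\nu^\circ}$ be those at step $\tau_k^\circ$. Put $p=\mathbb E_\nu q^{P,\pi_k}$ and $p^\circ=\mathbb E_{\nu^\circ}q^{P,\pi_k}$. The second claim of Lemma 9 gives
$$\mathbb E[r_k\mid\mathcal G_{\tau_k}]\le\mathbb E_\nu\langle q^{P,\pi_k},\ell_k-\bar\ell\rangle+\langle p-z,\bar\ell\rangle+H/K .$$
The first claim gives $q^{\bar P^\circ,\pi^\circ}\le z^\circ$. Since $0\le\bar\ell\le1$,
$$\begin{aligned}\mathbb E[r_k\mid\mathcal G_{\tau_k}]\le\ &\underbrace{\mathbb E_\nu\langle q^{P,\pi_k},\ell_k-\bar\ell\rangle}_{T_{1,k}}+\underbrace{\|p^\circ-q^{\bar P^\circ,\pi_k}\|_+}_{T_{2,k}}+\underbrace{\|q^{\bar P^\circ,\pi_k}-q^{\bar P^\circ,\pi^\circ}\|_+}_{T_{3,k}}\\&+\underbrace{\|z^\circ-z\|_1}_{T_{4,k}}+\underbrace{\|p-p^\circ\|_1}_{T_{5,k}}+\frac HK .\end{aligned}$$
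The coin $c_k$ is $\mathcal G_{\tau_k}$-measurable, and $T_{2,k},\dots,T_{5,k}$ are nonnegative. Hence
$$\mathbb E\sum_kr_k\le2\,\mathbb E\sum_k\Big(\mathbb 1\{c_k=0\}T_{1,k}+T_{2,k}+T_{3,k}+T_{4,k}+T_{5,k}\Big)+2H. \tag{7}$$

**The loss error $T_1$.** If $c_k=0$, then by (F2) Lemma 10(b) applies to step $\tau_k+1$. These steps are distinct for distinct $k$. By Cauchy–Schwarz and Lemma 11,
$$\mathbb E\sum_k\mathbb 1\{c_k=0\}T_{1,k}\le2\sqrt{\lambda HSAK}+3\bar J .$$

**The transition error $T_2$.** This term is $\mathcal G_{\tau_k^\circ}$-measurable, so $\mathbb ET_{2,k}=2\,\mathbb E[\mathbb 1\{c_k=1\}T_{2,k}]$. If $c_k=1$, then by (F1) and (F2) Lemma 10(a) applies to step $\tau_k^\circ+2$ with posterior $\nu^\circ$. As before,
$$\mathbb E\sum_kT_{2,k}\le8H\sqrt{\lambda SAK}+28H\bar J .$$

**The movement of the policy, $T_3$.** Define
$$\kappa(i,j)=\sum_sz_j(s)\operatorname{KL}\big(\pi_{\nu_j}(\cdot|s)\,\big\|\,\pi_{\nu_i}(\cdot|s)\big),\qquad\rho=\min\{1,\sqrt\kappa\}.$$
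Consider the trajectory laws of $\pi^\circ$ and $\pi_k=\pi_{\nu_{\sigma_k}}$ under $\bar P^\circ$. By the chain rule and $q^{\bar P^\circ,\pi^\circ}\le z^\circ$, their KL divergence is at most $\kappa(\sigma_k,\tau_k^\circ)$. Each layer contributes at most their total variation distance to $T_{3,k}$. So $T_{3,k}\le H\rho(\sigma_k,\tau_k^\circ)$.

Take $\Psi_i=\sum_{s,a}z_i(s,a)\ln\pi_{\nu_i}(a|s)\in[-2H\lambda,0]$. It is a convex function of the martingale $z_i$, hence a submartingale. Moreover,
$$\kappa(\sigma,\tau)=\Psi_\tau-\sum_{s,a}z_\tau(s,a)\ln\pi_{\nu_\sigma}(a|s),$$
so $\mathbb E\kappa(\sigma,\tau)=\mathbb E[\Psi_\tau-\Psi_\sigma]$ by optional stopping. Lemma 12 with $R=2H\lambda$ and (1) give
$$\mathbb E\sum_kT_{3,k}\le13\lambda H\;\mathbb E\,U_H(d^\circ).$$

**The movement of $z$, $T_4$.** Take $\rho(i,j)=\|z_i-z_j\|_1/(4H)\le1$ and $\Psi_i=\frac1{2H}\sum_xz_i(x)\ln z_i(x)$, which is a submartingale by convexity. Each layer has mass in $[1,2]$, so it contributes a value in $[-2\ln(SA),2\ln2]$ to the sum. Thus $R=\lambda$ is admissible. Cauchy–Schwarz and the inequality $(\sqrt a-\sqrt b)^2\le a\ln(a/b)-a+b$ give
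$$\rho(i,j)^2\le\frac{\operatorname{Hel}^2(z_i,z_j)}{2H}\le\frac1{2H}\sum_x\Big(z_j(x)\ln\frac{z_j(x)}{z_i(x)}-z_j(x)+z_i(x)\Big).$$
At stopping times $\sigma\le\tau$, the right side has expectation $\mathbb E[\Psi_\tau-\Psi_\sigma]$. Lemma 12 and (1) give
$$\mathbb E\sum_kT_{4,k}\le36\lambda H\;\mathbb E\,U_1(d).$$

**The movement of the prediction, $T_5$.** Let $w_i$ be the posterior of $P$ at step $i$. Write $w=w_{\tau_k}$ and $w^\circ=w_{\tau_k^\circ}$. Let $L_P$ be the trajectory law of $\pi_k$ under $P$, and put
$$L^\circ=\sum_Pw^\circ(P)L_P,\qquad\eta_P=\operatorname{Hel}(L_P,L^\circ).$$
Then $\|q^{P,\pi_k}-p^\circ\|_1\le2H\eta_P$. Since $p-p^\circ=\sum_P(w(P)-w^\circ(P))(q^{P,\pi_k}-p^\circ)$, Cauchy–Schwarz yields
$$T_{5,k}\le2H\operatorname{Hel}(w,w^\circ)\sqrt{\xi_k},\qquad\xi_k=2\sum_P\big(w(P)+w^\circ(P)\big)\eta_P^2. \tag{8}$$

We bound the two factors separately. Each $\eta_P$ is $\mathcal G_{\tau_k^\circ}$-measurable and $w_i$ is a martingale, so
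$$\mathbb E\xi_k=4\,\mathbb E\sum_Pw^\circ(P)\eta_P^2\le4\,\mathbb E\sum_Pw^\circ(P)\operatorname{KL}(L_P\|L^\circ).$$
When $c_k=1$, the last sum is the conditional expected decrease of the entropy of $w_i$ at step $\tau_k^\circ+2$. This entropy is a supermartingale with values in $[0,\Lambda]$. Together with (F1), this gives $\mathbb E\sum_k\xi_k\le8\Lambda$.

For the other factor, apply Lemma 12 with $\rho(i,j)=\operatorname{Hel}(w_i,w_j)/\sqrt2\le1$, with $\Psi_i$ the negative entropy of $w_i$, and with $R=\Lambda$. The hypothesis holds because $\mathbb E\operatorname{KL}(w_\tau\|w_\sigma)=\mathbb E[\Psi_\tau-\Psi_\sigma]$. As $\operatorname{Hel}^2=2\rho^2\le2\rho$, we get
$$\mathbb E\sum_k\operatorname{Hel}^2(w_{\tau_k},w_{\tau_k^\circ})\le18\sqrt{\lambda\Lambda}\;\mathbb E\,U_1(d).$$
Summing (8), and using Cauchy–Schwarz and then AM–GM,
$$\mathbb E\sum_kT_{5,k}\le24H\sqrt{\Lambda^{3/2}\sqrt\lambda\;\mathbb E\,U_1(d)}\le12\lambda H\;\mathbb E\,U_1(d)+12H\Lambda^{3/2}.$$

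**Conclusion.** Substituting the five bounds into (7),
$$\mathbb E\sum_kr_k\le20H\sqrt{\lambda SAK}+96\lambda H\,\mathbb E\,U_1(d)+26\lambda H\,\mathbb E\,U_H(d^\circ)+62H\bar J+24H\Lambda^{3/2}+2H .$$
The last three terms are $O(\lambda^2HS^3A^2)$. $\square$

## B Additional proofs

### B.1 Proof of Theorem 3

First consider kernels in $\mathcal P$, and let the learner see only rounded losses. There are finitely many feedback histories. So there are finitely many *pure learners*, meaning maps from histories to deterministic policies. An episode visits each state at most once, so a randomized policy is equivalent to a mixture of deterministic ones. Drawing all its randomness in advance therefore turns Algorithm 1 into a mixture of pure learners.

Consider the zero-sum game with payoff $\bar{\mathcal R}_K-\operatorname{Bound}(d,d^\circ)$, and fix a finite set of environments. By Theorem 1 and von Neumann's minimax theorem, some mixture of pure learners has payoff at most $0$ on all of them. For each single environment, the mixtures with payoff at most $0$ form a closed subset of a compact simplex. These subsets have the finite intersection property, so one mixture belongs to all of them. The learner plays this mixture and does the rounding itself.

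Now let $P$ be arbitrary. Some $\widetilde P\in\mathcal P$ is within total variation $1/(HK)^2$ of $P$ in every row. For any learner or fixed policy, the $HK$ transitions under the two kernels can be coupled to agree except with probability at most $1/(HK)$. The expected total losses then differ by at most $1$. Applying this to the learner and to the comparator changes the regret by at most $2$. $\square$

### B.2 Proof of Theorem 5

Let $m$ attain $U_1(d)$, with $\sum_tm_t=1$. Draw independent $G_t\sim\mathcal N(0,m_t)$ and put
$$y_k=\operatorname{sgn}\sum_{t\in W_k}G_t,\qquad y=\operatorname{sgn}\sum_{t=1}^KG_t ,$$
where $\operatorname{sgn}0=0$. Take any fixed kernel. In episode $k$, at every state, give loss $(1+y_k)/2$ to the first action and $(1-y_k)/2$ to the others.

The losses received before episode $k$ depend only on $G_1,\dots,G_{k-1}$. So the trajectory of episode $k$ is independent of $y_k$, and its expected loss is $H/2$. The better of the two policies that always play the first or always play the second action has total loss $H(K-|\sum_ky_k|)/2$.

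The signs of two centred, jointly Gaussian variables with correlation $\varrho\ge0$ have correlation $\frac2\pi\arcsin\varrho\ge\varrho/2$. The sums defining $y_k$ and $y$ have correlation $\sqrt{m(W_k)}$ whenever $m(W_k)>0$. The average regret is thus at least
$$\frac H2\,\mathbb E\Big|\sum_ky_k\Big|\ge\frac H2\sum_k\mathbb E[y\,y_k]\ge\frac H4\sum_k\sqrt{m(W_k)}=\frac H4\,U_1(d).$$
Some realization of the losses attains this average. $\square$

### B.3 Proof of Theorem 6

Let $b=\lceil\log_2(2K)\rceil$. If $H<2b$, use the delays of (4) for both losses and trajectories. Theorem 5 gives regret at least $\frac H8\min\{K,\sqrt{D^\circ}\}$, which implies the claim. So assume $H\ge2b$.

**The delays.** Put
$$M=\Big\lfloor\frac H{2b}\Big\rfloor\ge\frac H{4b},\qquad n=\Big\lfloor\min\Big\{\frac KM,\sqrt{\frac{D^\circ}M}\Big\}\Big\rfloor\ge1 .$$
Split the first $Mn$ episodes into $M$ batches of $n$. All feedback from a batch arrives at its end, and later episodes have no delay. The total delay is $Mn(n-1)/2\le D^\circ$.

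**The MDP.** The initial state is *good*, and each later layer has a good state and a *bad* state. Draw a secret word of actions $\omega_1,\dots,\omega_H$ uniformly. At the good state of layer $h<H$, the action $\omega_h$ leads to the next good state. All other transitions lead to the next bad state. The loss is $1$ at bad states and $0$ at good states in every episode, so the best policy has zero loss.

**The learner advances slowly.** For each episode, draw at its start the word of actions that its policy would take at the good states. Consider an auxiliary run in which every trajectory of batch $j$ is sent to the bad state after layer $jb$ at the latest. In this run, the feedback from batches before $j$ depends on the secret only through its first $(j-1)b$ letters. A word drawn in batch $j$ therefore matches the next $b$ letters with probability $A^{-b}\le1/(2K)$.

By a union bound, with probability at least $1/2$ no such match occurs in any of the $M$ batches. On this event every episode of batch $j$ makes a mistake by layer $jb$ on its own, so the auxiliary and real runs agree throughout the $M$ batches. Since $Mb\le H/2$, each of these $Mn$ episodes has loss at least $H/2$. The average regret is therefore at least
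$$\frac{MnH}4\ge\frac H8\min\big\{K,\sqrt{MD^\circ}\big\}\ge\frac H{16}\min\Big\{K,\sqrt{HD^\circ/b}\Big\},$$
and some secret word attains this average. $\square$
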